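\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\R{\mathbb{R}}
\def\M{\mathbf{M}}
\def\J{\mathcal{J}}
\def\K{\mathcal{K}}
\def\im{\operatorname{Im}}
\def\re{\operatorname{Re}}
\def\dist{\operatorname{dist}}

\title{Optimal density recovery from the univariate Christoffel function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The univariate Christoffel function (UCF) of Grivet, Henrion, Lasserre and Trav\'e-Massuy\`es scores a point $\x\in\R^d$ with one Hankel matrix of size $n+1$, built from squared distances to $\x$. Its authors relate it to the density $f$ of the data by an approximate formula, which has no error bound and depends on the global shape of the support. We show that the score, normalized by an explicit product of powers of the $m$ smallest zeros of its extremal polynomial, equals $f(\x)+O(n^{-s})$ whenever $f$ is positive and $s$-H\"older at $\x$, with $s<2m$. Away from $\x$, only boundedness of the support is assumed. This rate is optimal among all methods based on moments of the same degree. From $N$ samples, the same formula attains the minimax rate $N^{-s/(2s+d)}$. The proof establishes an endpoint version of Heller's derivative rule for Gaussian quadrature, to arbitrary order and under local assumptions.
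\end{abstract}

\noindent\textbf{Key words.} Christoffel function, density estimation, Gaussian quadrature, hard edge, minimax rate.

\noindent\textbf{AMS subject classifications.} 42C05, 62G07, 41A25, 65D32.

\section{Introduction}

The Christoffel function (CF) turns finitely many moments of a measure $\mu$ on $\R^d$ into information on its support and on its density $f$ \cite{LPP}. Two obstacles limit its use for density estimation. The degree-$n$ moment matrix has size $\binom{n+d}{d}$, and the limit of the scaled CF involves the equilibrium measure of the support, which is usually unknown. The regularized CF of Lasserre \cite{Las} and the mollified kernels of Bentancur et al.\ \cite{BHV} remove the second obstacle. The latter come with rates when $f$ is smooth on a Lipschitz domain, but both constructions keep the multivariate matrix.

Grivet et al.\ \cite{GHLT} address the first obstacle. They push $\mu$ forward by $\y\mapsto\|\y-\x\|^2$ to a measure $\nu_\x$ on a segment $[0,b_\x]$, and use the univariate CF $\Lambda_n^{\nu_\x}(0)$ as an anomaly score. Their main theorem concerns a continuous positive density on a connected support. It uses the theorem of M\'at\'e, Nevai and Totik \cite{MNT} to assert that, for almost every small $z>0$,
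\begin{equation}\label{source}
\lim_{n\to\infty}n\Lambda_n^{\nu_\x}(z)=\pi q_\x(z)\sqrt{z(b_\x-z)}
\approx f(\x)\frac{\pi^{d/2+1}z^{(d-1)/2}\sqrt{b_\x-z}}{\Gamma(d/2)},
\end{equation}
where $q_\x$ is the density of $\nu_\x$. No error bound is given, and neither the score at $z=0$ nor finite samples are covered.

Limits at $z=0$ are known from the theory of orthogonal polynomials. Danka and Totik \cite{DT} obtained them for regular measures with a power-type weight at an endpoint. Eichinger, Luki\'c and Woracek \cite{ELW} removed the regularity assumption: to first order, a local condition suffices to relate the CF at the endpoint to the nearby zeros. This is the closest earlier result (Theorem~\ref{elw} below), and it provides no rate. Expansions to arbitrary order are available for Jacobi-type and Laguerre-type weights with a prescribed analytic form on the whole support \cite{KMVV,OH}. The measure $\nu_\x$ is rarely of that form, and its empirical version never is.

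Let us also mention Heller's \emph{derivative rule} \cite{YR}, which recovers a weight function by dividing a Gauss weight by the derivative of an interpolant of the nodes. Reinhardt \cite{Rei} derives it to first order from universality limits, and observes very fast convergence numerically. Our estimate is an endpoint version of this idea.

\subsection*{Contribution}

\paragraph{A closed formula for the density}
The first column of the inverse Hankel matrix, whose top entry is the reciprocal of the score, is the coefficient vector of a polynomial with zeros $0<z_1<\dots<z_n$. For fixed $m$ we define
\begin{equation}\label{F}
F_{n,m}(\x):=\frac{\Lambda_n^{\nu_\x}(0)}{\pi^{d/2}\,\Gamma(d/2+1)}
\prod_{k=1}^m\Big(\frac{\tau_k}{z_k}\Big)^{\theta_kd/2},
\qquad
\theta_k:=\prod_{\substack{1\le l\le m\\ l\ne k}}\frac{\tau_l}{\tau_l-\tau_k},
\end{equation}
where $2\sqrt{\tau_k}$ is the $k$-th positive zero of the Bessel function $J_{d/2}$. The formula needs no auxiliary point $z$ and no information on the support.

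\paragraph{The optimal rate at every smoothness}
If $f$ is positive and $s$-H\"older at $\x$ and $2m>s$, then $|F_{n,m}(\x)-f(\x)|\le Cn^{-s}$ (Theorem~\ref{main}). Away from $\x$ the measure may have gaps, atoms and singular parts. No method using the same moments has a better rate (Proposition~\ref{lower}), and the exponent $2m$ cannot be exceeded by \eqref{F}. By contrast, the limit in \eqref{source} can fail even for a uniform density on a connected set (Section~\ref{examples}).

\paragraph{Minimax estimation from samples}
With the empirical measure in place of $\mu$, and $n\asymp N^{1/(2s+d)}$, the error is of order $N^{-s/(2s+d)}$ (Theorem~\ref{sample}). This rate is classical for linear estimators with higher-order kernels \cite{Stone}, and localized polynomial kernels also give high-order linear estimates from moments \cite{MO}. What is new is that the unmodified Christoffel function, a positive and nonlinear quantity, determines the density to this accuracy.

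\subsection*{Structure}
Section~\ref{background} collects the classical facts that we need. Section~\ref{rule} proves a stability property for univariate measures, deduces the rate for $F_{n,m}$, and gives two examples. Section~\ref{samples} treats finite samples, and Section~\ref{conclusion} discusses limitations.

\section{Background: The Univariate Christoffel Function}\label{background}

Throughout, $\beta:=d/2\ge1/2$. For a signed measure $\nu$ on $\R_+$, we write $\tilde\nu$ for its image under $y\mapsto\sqrt y$.

\subsection{The extremal polynomial}

Let $\nu$ be a finite positive measure on $(0,\infty)$ with bounded support, whose moment matrix $\M_n(\nu)=(\int y^{k+l}d\nu)_{0\le k,l\le n}$ is nonsingular.

\begin{definition}[Christoffel function]
Set $\Lambda_n^\nu(z):=\min\{\int Q^2d\nu:\deg Q\le n,\ Q(z)=1\}$. We write $\lambda:=\Lambda_n^\nu(0)$, and we call the minimizer $P$ at $z=0$ the \emph{extremal polynomial}.
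\end{definition}

The coefficient vector of $P$ is $\lambda$ times the first column of $\M_n(\nu)^{-1}$, and $\int PQ\,d\nu=\lambda Q(0)$ whenever $\deg Q\le n$. Hence $P$ is the degree-$n$ orthogonal polynomial of $y\,d\nu(y)$. It has the form $P(y)=\prod_{k=1}^n(1-y/z_k)$, with $0<z_1<\dots<z_n\le\max\operatorname{supp}\nu$. Taking $Q=P/(1-y/z_1)$ gives
\begin{equation}\label{markov}
\lambda=\int(1-y/z_1)\,Q^2d\nu\le\nu((0,z_1)).
\end{equation}
Let $\gamma_k>0$ be the Gauss weights of $y\,d\nu$ at the nodes $z_k$. Exactness in degree $2n-1$ and the Hermite remainder formula give (see \cite{Sz})
\begin{equation}\label{gauss}
\gamma_kP'(z_k)^2=\int\frac{yP(y)^2}{(y-z_k)^2}\,d\nu,
\qquad
\sum_k\gamma_k\varphi(z_k)\le\int y\varphi\,d\nu\quad\text{if }\varphi^{(2n)}\ge0 .
\end{equation}
For $z\notin\R_+$ we set
\[
S(z):=\int\frac{yP(y)}{y-z}\,d\nu(y),\qquad G(z):=\int\frac{yP(y)^2}{y-z}\,d\nu(y).
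\]
By orthogonality, $G=PS$. Values at $0$ are understood as limits along the negative axis, so that $S(0)=\lambda$. The function $t\mapsto G(-t)$ is positive, decreasing and at most $\lambda$.

\subsection{Bessel functions}

For $j\in\{0,1\}$ and $\zeta=-\omega^2$ with $\re\omega>0$, define
\[
\J_j(\zeta):=\Gamma(\beta+1)\,\omega^{j-\beta}I_{\beta+j}(2\omega),\qquad
\K_j(\zeta):=2(-1)^j\Gamma(\beta+1)\,\omega^{j+\beta}K_{\beta+j}(2\omega).
\]
We use the following standard properties \cite[Chapter 10]{NIST}. The function $\J_0$ is entire, $\J_0(0)=1$, and its zeros are the $\tau_k$, all simple. It solves $\zeta\J_0''+(\beta+1)\J_0'+\J_0=0$, and $\J_1=\zeta\J_0'$. Moreover
\begin{gather}
\J_1\K_0-\J_0\K_1=\Gamma(\beta+1)^2,\qquad
\K_0(0)=\Gamma(\beta)\Gamma(\beta+1),\qquad \K_1(0)=-\beta\K_0(0),\label{wronski}\\
\K_j(y+i0)-\K_j(y-i0)=2\pi i\,y^\beta\J_j(y)\qquad(y>0),\label{jump}\\
|\J_j(\zeta)|\le C(1+|\omega|)^{j-\beta-1/2}e^{2\re\omega},\qquad
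|\K_j(\zeta)|\le C(1+|\omega|)^{j+\beta-1/2}e^{-2\re\omega}.\label{besselbound}
\end{gather}
For real $\omega$ bounded away from $0$,
\begin{equation}\label{besselasym}
\J_0\K_0\asymp1/\omega,\qquad \J_1/\J_0=\omega+O(1),\qquad \K_1/\K_0=-\omega+O(1).
\end{equation}

\subsection{First-order asymptotics}

The next statement is a special case of \cite[Theorem 1.6]{ELW}. We recall it for comparison and do not use it in the proofs.

\begin{thm}[Eichinger--Luki\'c--Woracek]\label{elw}
Suppose that $\nu((0,y))\sim\alpha y^\beta/\beta$ as $y\downarrow0$, with $\alpha>0$. Define $h_n$ by $\Lambda_n^\nu(0)=\alpha\Gamma(\beta)\Gamma(\beta+1)h_n^\beta$. Then $P(h_n\zeta)\to\J_0(\zeta)$ locally uniformly as $n\to\infty$.
\end{thm}

Thus $z_k/\tau_k\sim h_n$ for every fixed $k$. In particular, $F_{n,m}(\x)\to f(\x)$, with no rate, as soon as $f$ is continuous and positive at $\x$.

\section{A derivative rule for the UCF}\label{rule}

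The numbers $\theta_k$ in \eqref{F} are the weights of Lagrange extrapolation from $\tau_1,\dots,\tau_m$ to $0$:
\begin{equation}\label{lagrange}
\sum_{k=1}^m\theta_k=1,\qquad\sum_{k=1}^m\theta_k\tau_k^l=0\quad(1\le l<m).
\end{equation}
We will construct a conformal map $\Phi$ for which $z_k$ is close to $\Phi(\tau_k)$ and $h_n$ is close to $\Phi'(0)$. This map depends on the whole measure and is unknown, but the product $\prod(z_k/\tau_k)^{\theta_k}$ recovers $\Phi'(0)$ to high order.

\subsection{A priori bounds}

In this subsection and the next we normalize the scale, and assume that for some $A\ge1$
\begin{equation}\label{A}
z_1=1,\qquad \nu((0,y])\le Ay^\beta\quad(y\ge1),\qquad\int_{(0,1/2]}y\,d\nu\ge1/A .
\end{equation}

\begin{lem}\label{apriori}
Under \eqref{A}, with positive constants depending only on $A$ and $d$:

(i) $c\le\int_{(0,1/2]}yP^2d\nu\le\lambda\le A$.

(ii) $z_k\ge ck^2$ for $1\le k\le n$, and $|P(r^2)|\le e^{C|r|}$ for all complex $r$.

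(iii) $|P(z)|\ge c\min\{1,\dist(z,\R_+)\}(1+|z|)^{-C}$ for all complex $z$.
\end{lem}

\begin{proof}
(i) Put $\Sigma:=\sum_k1/z_k$. Taking $\varphi(y)=e^{-y/z_k}$ in \eqref{gauss} gives $\gamma_k\le Cz_k^{\beta+1}$. The polynomial $Q=P/(1-y)$ is positive and nonincreasing on $[0,1]$, so \eqref{gauss} also gives $\gamma_1Q(1)^2\ge Q(1/2)^2/A$. Since
\[
Q(1)/Q(1/2)\le\prod_{k\ge2}\big(1-1/(2z_k)\big)\le e^{-(\Sigma-1)/2},
\]
we obtain $\Sigma\le C$. Now $P\ge e^{-\Sigma}$ on $[0,1/2]$, and (i) follows from \eqref{A} and \eqref{markov}.

(ii) Fix an integer $p\ge\beta+3$, and put $t:=z_k$ and $l:=\lfloor k/(2p)\rfloor$. Define a polynomial $T$ of degree $lp\le k/2$ by
\[
T(2t\sin^2\vartheta)=\Big(\frac{\sin(2l+1)\vartheta}{(2l+1)\sin\vartheta}\Big)^p .
\]
On $(0,2t]$ it satisfies $T(y)^2\le\min\{1,(\rho/y)^p\}$, where $\rho:=8p^2t/k^2$. Consider the competitor
\[
Q(y):=T(y)\Big(1-\frac y{2t}\Big)^{k-lp}\prod_{k'>k}\Big(1-\frac y{z_{k'}}\Big).
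\]
On $[0,2t]$ we have $|Q|\le|T|$. For $y\ge2t$ put $v=y/t-1$. Then $|T(y)|\le(2v)^{lp}$ by Chebyshev's bound, $|1-y/(2t)|\le v/2$, and $\prod_{k'\le k}|1-y/z_{k'}|\ge v^k$. So $|Q|\le|P|$ on $[2t,\infty)$, and minimality of $P$ forces
\[
\int_{(0,2t]}P^2d\nu\le\int_{(0,2t]}T^2d\nu .
\]
Let $0<\varepsilon<1/2$. On $(0,\varepsilon]$ we have $T^2-P^2\le2\Sigma\varepsilon$, and (i) gives $\int_{(\varepsilon,1/2]}P^2d\nu\ge c-A\varepsilon$. Therefore
\[
c-C\varepsilon\le\rho^p\int_{(\varepsilon,\infty)}y^{-p}d\nu\le C\varepsilon^{-p}\rho^p .
\]
Fixing $\varepsilon$ small gives $\rho\ge c$, that is, $z_k\ge ck^2$. Then $|P(r^2)|\le\prod_k(1+|r|^2/(ck^2))\le e^{C|r|}$.

(iii) By \eqref{gauss} and (i), $P'(z_k)^2\ge cz_k^{-2}/\gamma_k\ge cz_k^{-\beta-3}$. The partial fraction expansion of $1/(z^pP(z))$ gives
\[
\frac1{P(z)}=T_*(z)+\sum_k\frac{z^p}{z_k^pP'(z_k)(z-z_k)},
\]
where $T_*$ is the Taylor polynomial of $1/P$ of degree $p-1$. Its coefficients are bounded, because $|1/P|\le e^\Sigma$ for $|z|\le1/2$. Also $\sum_kz_k^{-p}|P'(z_k)|^{-1}\le C\Sigma$. This proves (iii).
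\end{proof}

The next lemma is a local form of the classical sampling argument based on Bernstein's inequality. It applies to discrete measures.

\begin{lem}\label{sampling}
For every $B>0$ there are $\kappa\in(0,1)$ and $C$ with the following property. Let $V\ge8$ and $u\in\R$, and let $Q$ be a polynomial with $|Q(r)|\le e^{BV}$ on the disc $|r-u|\le V$. If a measure $\varrho$ gives mass at least $1$ to every interval of length $\kappa$ in $[u-V,u+V]$, then
\[
\max_{|r-u|\le2}|Q(r)|^2\le C\int_{u-V}^{u+V}\frac{|Q(t)|^2}{1+(t-u)^2}\,d\varrho(t)+Ce^{-2V}.
\]
\end{lem}

\begin{proof}
Assume $u=0$. Put $K:=16(B+1)$, $E(r):=Q(r)e^{-Kr^2/V}(\sin r)/r$ and $M:=\max_{[-V/2,V/2]}|E|$. For $r=t+iv$ in the square $|t|,|v|\le V/2$,
\[
|E(r)|e^{-K|v|}\le\exp\big(BV-Kt^2/V-(K/2-1)|v|\big).
\]
This is at most $e^{-V}$ if $|t|\ge V/4$ or $|v|=V/2$. The maximum principle, applied to $Ee^{\pm iKr}$ in the two halves of the square, gives $|E(r)|\le e^{K|v|}\max\{M,e^{-V}\}$. Since $|Q|\le C|E|$ for $|r|\le2$, it remains to bound $M$ when $M>e^{-V}$.

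In that case $M=|E(t_0)|$ with $|t_0|<V/4$, and Cauchy's estimate gives $|E'|\le e^KM$ on $[t_0-1,t_0+1]$. So $|E|\ge M/2$ on an interval of length $\kappa:=e^{-K}$. Hence $M^2\le4\int_{-V}^V|E|^2d\varrho$, and we conclude with $|E(t)|^2\le2|Q(t)|^2/(1+t^2)$.
\end{proof}

We also need an elementary fact. If $H$ is holomorphic near the disc $|z|\le\rho$, then
\begin{equation}\label{trick}
|H(z)|\le M\rho^2/|\im z|^2\ \text{ for }|z|=\rho
\quad\Longrightarrow\quad|H(z)|\le8M\ \text{ for }|z|\le\rho/2 .
\end{equation}
Indeed $|1-z^2/\rho^2|=2|\im z|/\rho$ on the circle, so it suffices to apply the maximum principle to $(1-z^2/\rho^2)^2H(z)$.

\subsection{Stability property}

Here constants depend only on $A,d,s,m$.

\begin{prop}\label{stability}
Let $0<s<2m$ and assume \eqref{A}. Let $w$ be a real polynomial with $w(0)=1$ and $|w(z)-1|\le1/2$ on the disc $|z|\le U^2$. Suppose that the signed measure $e:=\nu-y^{\beta-1}w(y)\,dy$ satisfies
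\begin{equation}\label{H}
|\tilde e(I)|\le U^{-s}u^{2\beta-1+s}\qquad\text{for all }1\le u\le U\text{ and all intervals }I\subset[u-1,u].
\end{equation}
If $U$ exceeds a constant, then $n\ge m$ and
\begin{equation}\label{conclu}
\lambda=\Gamma(\beta)\Gamma(\beta+1)\prod_{k=1}^m\Big(\frac{z_k}{\tau_k}\Big)^{\beta\theta_k}\big(1+O(U^{-s})\big).
\end{equation}
\end{prop}

The proof compares the pair $(P,S)$ with Bessel functions, an idea taken from the Riemann--Hilbert analysis of \cite{KMVV}. There the change of variable comes from the equilibrium measure. Here it is built from $P$ itself, and monotonicity of $G$ replaces the global analysis.

\begin{proof}
Replacing $s$ by $s'=\max\{s,2m-1/2\}$ and $U$ by $U^{s/s'}$ preserves the hypotheses and the value of $U^{-s}$. So we assume $2m-1<s<2m$, and set
\[
\eta:=U^{-s},\qquad W:=U^{s/(2m)} .
\]
Then $W^{-2m}=\eta$, while $W/U$ is a negative power of $U$.

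\medskip\noindent\emph{Step 1: bounds near the real axis.}
For integers $k\ge1$ let $M_k:=\max_{|r-k|\le2}|P(r^2)|$. By Lemma~\ref{apriori}(ii), for $k\ge16$ the polynomial $P(r^2)$ satisfies the growth condition of Lemma~\ref{sampling} with $u=k$, $V=k/2$ and a constant $B$. Let $\kappa$ be the corresponding length.

Choose a power of two $R\asymp U$ with $R/U$ below a small constant. By \eqref{H}, for $16\le k\le2R$, each interval of length $\kappa$ in $[k/2,3k/2]$ has $\tilde\nu$-mass at least $ck^{2\beta-1}$. Hence
\begin{equation}\label{Mk}
M_k^2\le Ck^{1-2\beta}\int_{k/2}^{3k/2}\frac{P(u^2)^2}{1+(u-k)^2}\,d\tilde\nu(u)+Ce^{-k}.
\end{equation}
Together with Lemma~\ref{apriori}, this gives $M_k\le C$ for all $k\le2R$. For $V\ge1$ define
\[
\Theta(V):=\big(V\,G(-V^2)\big)^{1/2},\qquad\text{so that}\qquad c/V\le\Theta(V)^2\le AV
\]
by Lemma~\ref{apriori}(i). Sum \eqref{Mk} over $V/2<k\le V$, use $u^2/(u^2+V^2)\ge1/17$ for $u\ge V/4$, and apply the Cauchy--Schwarz inequality. The result is
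\begin{equation}\label{sumM}
\sum_{V/2<k\le V}M_k\le CV^{1/2-\beta}\Theta(V),\qquad V=1,2,4,\dots,R.
\end{equation}
The lower bound on $\Theta$ absorbs the exponential terms and the cases $V\le16$.

\medskip\noindent\emph{Step 2: a first change of variable.}
Define
\[
\phi(r):=\frac{2r}\pi\int_{2R}^\infty\frac{\log^+|P((t+i)^2)|}{t^2-r^2}\,dt,\qquad\ell:=\phi'(0).
\]
For $|r|\le R$ we have
\begin{equation}\label{phi}
|\phi(r)-\ell r|\le\ell|r|^3/(3R^2),\qquad|\phi'(r)|\le C\ell .
\end{equation}
In the upper half-plane, $\im\phi$ is the Poisson integral of $\mathbf 1_{|t|>2R}\log^+|P((t+i)^2)|$. The function $\log|P((r+i)^2)|$ is the Poisson integral of its own boundary values, because all the zeros of $P((r+i)^2)$ lie on $\im r=-1$. The two boundary functions differ by $O(\log(2+|t|))$. This follows from $M_k\le C$ and from Lemma~\ref{apriori}(iii), since $\dist((t+i)^2,\R_+)\ge1$. Therefore
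\begin{equation}\label{poisson}
\big|\log|P((r+i)^2)|-\im\phi(r)\big|\le C_1\log(2+|r|),\qquad\im r>0 .
\end{equation}

We claim that $\ell\asymp1$. Taking $r=i$ gives $\ell\le C$. For the lower bound, we first show by induction that $z_k$ exists and is at most a constant $B_k$, once $U$ is large in terms of $k$. Suppose that $z_k\le B_k$, that $T\ge4B_k$, and that $P$ has no zero in $(z_k,T^2]$. Lemma~\ref{apriori}(ii) gives $\sum_{l>k}1/z_l\le C/T$, so $|P|\ge c$ on $[T/2,T]$ with $c$ independent of $T$. If $U$ is large in terms of $T$, then \eqref{H} yields $A\ge\lambda\ge cT^\beta$. This is false for a large constant $T$, which completes the induction. In particular $n\ge m$.

Now fix $k\ge C_1$. At $r=iv$ with $1\le v\le R$, inequality \eqref{poisson} gives
\[
k\log(v^2/B_k)\le\tfrac43\ell v+C_1\log(2+v).
\]
Taking for $v$ a large constant proves $\ell\ge c$.

\medskip\noindent\emph{Step 3: comparison with Bessel functions.}
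For $z=r^2$ with $|r|\le R$, and $j\in\{0,1\}$, put
\begin{gather*}
\Psi(z):=\phi(r)^2/4,\qquad g(z):=w(z)\big(2r/\phi(r)\big)^{2\beta},\\
P_j:=\J_j\circ\Psi,\qquad S_j:=g\cdot(\K_j\circ\Psi),\qquad X_j:=PS_j-P_jS .
\end{gather*}
Since $\phi$ is odd, $\Psi$, $g$ and $P_j$ are holomorphic on $|z|\le R^2$, and $|g|\asymp1$. The functions $S_j$ and $X_j$ are holomorphic off $\R_+$. There we take $\im r>0$, and the variable in \eqref{besselbound} is $\omega=-i\phi(r)/2$. With $g_*:=\Gamma(\beta+1)^2g$, identity \eqref{wronski} gives
\begin{equation}\label{repr}
g_*P=X_0P_1-X_1P_0,\qquad g_*S=X_0S_1-X_1S_0 .
\end{equation}

By \eqref{jump}, $S_j$ has jump $2\pi i\,y^\beta wP_j$ across $(0,R^2)$, and it is bounded near $0$. So it differs from $\int_0^{R^2}y^\beta wP_j\,dy/(y-z)$ by a function holomorphic in $|z|<R^2$. Moving a holomorphic factor inside a Cauchy integral also changes the result by a holomorphic function. Consequently
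\[
H_j(z):=X_j(z)+\int_{(0,R^2]}\frac{yP(y)P_j(y)}{y-z}\,de(y)
\]
extends holomorphically to $|z|<R^2$.

Split $(0,R^2]$ into the blocks $I_1=(0,1]$ and $I_V=(V^2/4,V^2]$ for $V=2,4,\dots,R$. If $u^2\in I_V$, then $P_j(u^2)$ and its $u$-derivative are $O(V^{j-\beta-1/2})$, by \eqref{besselbound}, \eqref{phi} and Cauchy's estimate. On $[k-1,k]$, both $P(u^2)$ and its $u$-derivative are bounded by $M_k$. Integrate by parts on each interval $(k-1,k]$, and use \eqref{H} and \eqref{sumM}. For every $C^1$ function $\varphi$ we obtain
\begin{equation}\label{block}
\Big|\int_{I_V}\varphi PP_j\,de\Big|\le C\eta\,V^{s+j-1}\Theta(V)\,\sup_{I_V}\big(|\varphi|+V|\varphi'|\big).
\end{equation}

We next bound $H_j$ crudely. For $|r|\le R$ and $\im r>0$,
\[
U^{-C}\min\{1,|\im z|\}\,e^{\im\phi(r)}\le|P(z)|\le U^Ce^{\im\phi(r)} .
\]
The upper bound follows from \eqref{poisson}, since $|P(r^2)|\le|P((r+i)^2)|$. The lower bound follows from \eqref{poisson} at $r-i$ when $\im r>1$, and from Lemma~\ref{apriori}(iii) otherwise; both cases use $|\phi'|\le C$. Moreover $S=G/P$ and $|G(z)|\le C|z|/|\im z|$. So the exponential factors cancel in both terms of $X_j$. With \eqref{block}, this gives $|H_j|\le U^C/|\im z|^2$ on $|z|=R^2/2$, and then $|H_j|\le U^C$ on $|z|\le R^2/4$ by \eqref{trick}. Since $W/R$ is at most a negative power of $U$, there is a constant $q\ge m$ such that $H_j$ is within $\eta$ of its Taylor polynomial of degree $q$ on $|z|\le W^2$.

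\medskip\noindent\emph{Step 4: the $X_j$ are almost polynomials.}
Let $1\le V_0\le W$, and let $\Theta_0\ge1$ be an upper bound for $\Theta$ on $[1,V_0]$. Put $Z:=1+|z|$ and $\delta:=\dist(z,\R_+)/Z$, with $\delta:=1$ at $z=0$. We claim that there are polynomials $\Pi_0,\Pi_1$ of degree at most $q$ such that
\begin{equation}\label{almost}
|X_j(z)-\Pi_j(z)|\le C\eta\,\Theta_0\,\delta^{-2}Z^{(s+j-1)/2},\qquad|z|\le V_0^2,\quad z\notin(0,\infty).
\end{equation}
The kernel $y/(y-z)$ differs from
\[
\varphi_l(y):=\Big(\frac{1+z}{1+y}\Big)^l\frac y{y-z}
\]
by a polynomial in $z$ of degree $l-1$. Since $|y-z|\ge\delta(y+Z)/3$ for $z\notin\R_+$, we have
\[
\sup_{I_V}\big(|\varphi_l|+V|\varphi_l'|\big)\le C\delta^{-2}\Big(\frac Z{V^2}\Big)^l\frac{V^2}{V^2+Z},
\]
and this bound is immediate at $z=0$. In the definition of $H_j$, replace the kernel by $\varphi_m$ on the blocks with $V\le V_0$, and by $\varphi_{m+1}$ on the other blocks. On the latter, $\Theta(V)\le\Theta_0(V/V_0)^{1/2}$, because $G(-t)$ decreases. Write $\alpha_j:=s+j-1\in(2m-2,2m)$. By \eqref{block}, the modified integral is at most $C\eta\Theta_0\delta^{-2}$ times
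\[
\sum_{V^2\le Z}\Big(\frac Z{V^2}\Big)^{m-1}V^{\alpha_j}
+\sum_{V^2>Z}\Big(\frac Z{V^2}\Big)^{m}V^{\alpha_j}
+\sum_{V>V_0}\Big(\frac Z{V^2}\Big)^{m+1}V^{\alpha_j}\Big(\frac V{V_0}\Big)^{1/2}.
\]
Each of these geometric sums is $O(Z^{\alpha_j/2})$. Together with the Taylor approximation of $H_j$, this proves \eqref{almost}.

\medskip\noindent\emph{Step 5: $\Theta$ is bounded on $[1,W]$.}
Let $Y(t):=|X_1(-t)|+\sqrt t\,|X_0(-t)|$ for $1\le t\le W^2$. At $z=-t$ we have $\omega=\frac\ell2\sqrt t\,(1+O(t/R^2))$. Multiplying the two identities \eqref{repr} and using \eqref{besselasym}, we find
\begin{gather}
\sqrt t\,G(-t)\le CY(t)^2,\label{G1}\\
\big|X_1(-t)^2-\tfrac14\ell^2tX_0(-t)^2\big|\le C\sqrt t\,G(-t)+C\big(t^{-1/2}+t/R^2\big)Y(t)^2 .\label{G2}
\end{gather}
Keep the notation of Step 4, and put
\[
D:=\max_{|z|\le V_0^2}\big(|\Pi_1(z)|+V_0|\Pi_0(z)|\big),\qquad\varepsilon_U:=(W/U)^s .
\]
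By \eqref{almost},
\begin{equation}\label{neg}
|(X_1-\Pi_1)(-t)|+\sqrt t\,|(X_0-\Pi_0)(-t)|\le C\varepsilon_U\Theta_0,\qquad1\le t\le V_0^2 .
\end{equation}
For polynomials $p_0,p_1$, the identity $p_1(v)^2=vp_0(v)^2$ forces $p_0=p_1=0$, by parity of the degrees. By compactness, if both degrees are at most $q$, then
\[
\max_{1/2\le v\le1}|p_1(v)^2-vp_0(v)^2|\ge c\max_{|v|\le1}\big(|p_0(v)|+|p_1(v)|\big)^2 .
\]
Apply this to $p_1(v)=\Pi_1(-V_0^2v)$ and $p_0(v)=\frac\ell2V_0\Pi_0(-V_0^2v)$, for $V_0\ge2$. Since $\sqrt t\,G(-t)=\Theta(\sqrt t)^2$, the bounds \eqref{G2} and \eqref{neg} give
\[
cD^2\le C\Theta_0^2+C\big(V_0^{-1}+W^2/R^2+\varepsilon_U\big)(D+\Theta_0)^2 .
\]
Hence
\begin{equation}\label{D}
D\le C\Theta_0\qquad\text{whenever }V_0\text{ exceeds a constant.}
\end{equation}

Now let $\Theta_0=\Theta(V_0)$ be the maximum of $\Theta$ on $[1,W]$, and let $\varepsilon>0$ be a small constant. Since $\Theta_0^2\le AV_0$, there is nothing to prove unless $\Theta_0\ge1$, $V_0\ge1/\varepsilon$ and \eqref{D} applies. Take $t=\varepsilon^2V_0^2$. Lemma~\ref{apriori} gives $|X_1(-1)|\le C$. Also $|\Pi_1(-t)-\Pi_1(-1)|\le C\varepsilon^2D$ and $\sqrt t\,|\Pi_0(-t)|\le\varepsilon D$. So $Y(t)\le C+C(\varepsilon+\varepsilon_U)\Theta_0$ by \eqref{neg}. Monotonicity of $G(-t)$ and \eqref{G1} yield
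\[
\varepsilon\Theta_0^2=\sqrt t\,G(-V_0^2)\le\sqrt t\,G(-t)\le C+C(\varepsilon^2+\varepsilon_U^2)\Theta_0^2,
\]
with $C$ independent of $\varepsilon$. Choosing $\varepsilon$ small and then $U$ large gives $\Theta_0\le C$.

\medskip\noindent\emph{Step 6: a second change of variable.}
Apply \eqref{almost} and \eqref{D} once more, now with $V_0=W$ and a constant $\Theta_0$. The holomorphic functions $a:=-\Pi_1/g_*$ and $b:=\Pi_0/g_*$ satisfy $|a|\le C$ and $|b|\le C/W$ on $|z|\le W^2$. By \eqref{repr} and \eqref{almost}, the holomorphic function $P-aP_0-bP_1$ is $O(\eta/|\im z|^2)$ on every fixed circle centered at $0$. So \eqref{trick} gives
\begin{equation}\label{Pab}
P=aP_0+bP_1+O(\eta)\qquad\text{on every fixed disc.}
\end{equation}
In particular $a(0)=1+O(\eta)$, and so $|a-1|\le1/2$ for $|z|\le cW^2$. The second identity in \eqref{repr}, taken at $z=0$, and \eqref{wronski} give
\begin{equation}\label{lab}
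\lambda=\Gamma(\beta)\Gamma(\beta+1)\,(2/\ell)^{2\beta}\big(a(0)-\beta b(0)\big)+O(\eta).
\end{equation}

We now absorb the term $bP_1$. The function $\xi\mapsto\J_0(\zeta e^\xi)$ solves $T''+\beta T'+\zeta e^\xi T=0$. Let $T_0(\xi,\zeta)$ and $T_1(\xi,\zeta)$ be the solutions with initial data $(1,0)$ and $(0,1)$ at $\xi=0$. They are entire in both variables, and
\[
\J_0(\zeta e^\xi)=T_0\,\J_0(\zeta)+T_1\,\J_1(\zeta).
\]
If $\rho(1+|\zeta|^{1/2})$ is below a small constant, then $|T_0-1|\le1/4$ and $|T_1-\xi|\le\rho/4$ for $|\xi|\le\rho$. Indeed, in the variable $\xi/\rho$ the equation has small coefficients.

Take $\rho=C/W$ such that $|b/a|\le\rho/2$, and then shrink the disc $|z|\le cW^2$ so that these bounds hold for $\zeta=\Psi(z)$. By Rouch\'e's theorem, the equation $T_1(\xi,\Psi)=(b/a)\,T_0(\xi,\Psi)$ has exactly one root $\xi(z)$ in $|\xi|<\rho$. This root is simple, hence holomorphic in $z$. Put
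\[
\chi(z):=2\log\frac{\phi(r)}{2r}+\xi(z),\qquad\text{so that}\qquad\Psi(z)e^{\xi(z)}=ze^{\chi(z)} .
\]
Then \eqref{Pab} becomes
\begin{equation}\label{Pfinal}
P(z)=\frac{a(z)}{T_0(\xi(z),\Psi(z))}\,\J_0\big(ze^{\chi(z)}\big)+O(\eta)\qquad\text{on every fixed disc,}
\end{equation}
where the prefactor has modulus $\asymp1$. At $\zeta=0$ we have $T_0=1$ and $T_1=(1-e^{-\beta\xi})/\beta$. Thus $1-\beta b(0)/a(0)=e^{-\beta\xi(0)}$, and \eqref{lab} becomes
\begin{equation}\label{lfinal}
\lambda=\Gamma(\beta)\Gamma(\beta+1)\,e^{-\beta\chi(0)}+O(\eta).
\end{equation}

\medskip\noindent\emph{Step 7: extrapolation.}
The function $\chi$ is bounded on $|z|\le cW^2$. After rescaling by $W^2$, Cauchy's estimates show that $z\mapsto ze^{\chi(z)}$ has a holomorphic inverse $\Phi$ on a disc $|\zeta|\le c'W^2$. It has the form $\Phi(\zeta)=\zeta e^{\psi(\zeta)}$, where $\psi=-\chi\circ\Phi$ is bounded. On fixed discs, $\psi=2\log(2/\ell)+O(1/W)$.

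Apply Rouch\'e's theorem to \eqref{Pfinal} in the disc $|\zeta|\le(\tau_m+\tau_{m+1})/2$. Since the zeros of $\J_0$ are simple, the $m$ smallest zeros of $P$ are $z_k=\Phi(\tau_k)+O(\eta)$. Hence $\log(z_k/\tau_k)=\psi(\tau_k)+O(\eta)$. On fixed discs, $\psi$ differs from its Taylor polynomial of degree $m-1$ by $O(W^{-2m})=O(\eta)$. So \eqref{lagrange} gives
\[
\sum_{k=1}^m\theta_k\log(z_k/\tau_k)=\psi(0)+O(\eta)=-\chi(0)+O(\eta).
\]
Combining this with \eqref{lfinal} and $\lambda\asymp1$ proves \eqref{conclu}.
\end{proof}

\subsection{Rate of approximation of the density}

\begin{definition}[Pointwise H\"older class]
For $s>0$ and $L\ge1$, let $\mathcal M(\x,s,L)$ be the set of probability measures $\mu$ supported in $\{\|\y-\x\|\le L\}$ whose restriction to $\{\|\y-\x\|\le1/L\}$ has a density $f$ satisfying, on that ball,
\[
|f(\y)-p(\y-\x)|\le L\|\y-\x\|^s .
\]
Here $p$ is a polynomial of degree less than $s$, with coefficients bounded by $L$ and $p(0)=f(\x)\ge1/L$.
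\end{definition}

From now on, constants depend only on $d,s,m,L$.

\begin{thm}\label{main}
Let $0<s<2m$. There are constants $n_0$ and $C$ such that, for every $\mu\in\mathcal M(\x,s,L)$ and every $n\ge n_0$,
\[
|F_{n,m}(\x)-f(\x)|\le Cz_1^{s/2}\le C^2n^{-s}.
\]
\end{thm}

\begin{proof}
Monomials of odd degree have mean zero on spheres. Polar coordinates therefore give
\begin{equation}\label{q}
q_\x(y)=\alpha\,y^{\beta-1}\big(w_\x(y)+O(y^{s/2})\big)\quad(0<y\le L^{-2}),\qquad\alpha:=\frac{\pi^\beta f(\x)}{\Gamma(\beta)},
\end{equation}
where $w_\x$ is a real polynomial with bounded degree, bounded coefficients and $w_\x(0)=1$. Since $\nu_\x$ has mass one, the measure $\nu=\nu_\x$ satisfies
\begin{equation}\label{weak}
\nu((0,y])\le Cy^\beta\quad(y>0),\qquad\int_{(0,y/2]}t\,d\nu(t)\ge cy^{\beta+1}\quad(0<y\le L^2).
\end{equation}
Define $\nu^\sharp(E):=\nu(z_1E)/(\alpha z_1^\beta)$. The zeros of its extremal polynomial are $z_k/z_1$, and its CF at $0$ is $\Lambda_n^\nu(0)/(\alpha z_1^\beta)$. As $z_1\le L^2$, it satisfies \eqref{A} with a constant $A$. Lemma~\ref{apriori}(ii) then gives $cn^2z_1\le z_n\le L^2$, so $z_1\le Cn^{-2}$.

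By \eqref{q}, $\nu^\sharp$ satisfies the remaining hypotheses of Proposition~\ref{stability}, with $w(y)=w_\x(z_1y)$ and $U=c/\sqrt{z_1}$. Since $\sum\theta_k=1$, the powers of $z_1$ cancel in \eqref{conclu}. As $\alpha\Gamma(\beta)=\pi^\beta f(\x)$, what remains is $F_{n,m}(\x)=f(\x)(1+O(U^{-s}))$.
\end{proof}

The value $F_{n,m}(\x)$ depends only on the moments of $\mu$ of degree at most $4n$. Access to all of these multivariate moments would not improve the rate.

\begin{prop}\label{lower}
If $L$ is large enough in terms of $d$ and $s$, then for every $n\ge1$ the class $\mathcal M(\x,s,L)$ contains two measures with the same moments up to degree $4n$, whose densities at $\x$ differ by at least $cn^{-s}$.
\end{prop}

\begin{proof}
Assume $\x=0$, put $k=4n+3$, and consider on $[-1,1]^d$ the densities
\[
f_\pm(\y)=2^{-d}\big(1\pm h(y_1)/2\big),\qquad h(t)=k^{-s}\sin(k\arccos t).
\]
The function $h$ is a multiple of $\sqrt{1-t^2}$ times the Chebyshev polynomial of the second kind of degree $k-1$. So it is orthogonal in $L^2(-1,1)$ to all polynomials of degree at most $4n$. Also $|h(0)|=k^{-s}$, and $|h^{(l)}|\le C_lk^{l-s}$ on $[-1/2,1/2]$. Treating the cases $|t|\le1/k$ and $|t|>1/k$ separately, we see that $h$ differs there from its Taylor polynomial of degree $\lceil s\rceil-1$ by at most $C_s|t|^s$. Hence both measures belong to the class.
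\end{proof}

\subsection{Examples}\label{examples}

\paragraph{The arcsine interval}
Take the example of \cite{GHLT}: $d=1$, $f(y)=1/(\pi\sqrt{1-y^2})$ and $\x=0$. Here
\[
P(\sin^2\vartheta)=\frac{\sin(2n+1)\vartheta}{(2n+1)\sin\vartheta},\qquad\lambda=\frac1{2n+1},\qquad\tau_k=\frac{k^2\pi^2}4 .
\]
With $\vartheta_n=\pi/(2n+1)$, we get $F_{n,m}(0)=\frac1\pi\prod_k(k\vartheta_n/\sin k\vartheta_n)^{\theta_k}$. Now $\log(t/\sin t)=\sum_{l\ge1}\zeta(2l)(t/\pi)^{2l}/l$, where $\zeta$ is Riemann's function, and $\sum_k\theta_kk^{2m}=(-1)^{m-1}(m!)^2$. Hence
\[
\frac{F_{n,m}(0)}{f(0)}-1\sim(-1)^{m-1}\frac{\zeta(2m)\,(m!)^2}{m\,(2n+1)^{2m}} .
\]
So Theorem~\ref{main} is false for every $s>2m$.

\paragraph{A connected support on which \eqref{source} fails}
The verification of Szeg\H{o}'s condition in \cite{GHLT} uses a lower bound on $q_\x$ that is valid only near $0$. Some further global assumption is indeed needed. Let $d=2$ and $\x=0$. Let $(t_k)_{k\ge1}$ be dense in $(1,2)$, and put $\varepsilon_k=\min\{e^{-B2^k},t_k-1,2-t_k\}$ with $B$ large. Let $\Omega$ be the union of the closed unit disc, the segment $[1,2]\times\{0\}$, and the closed discs of center $(t_k,0)$ and radius $\varepsilon_k$. This set is compact and connected, and it is the closure of its interior. For the uniform measure on $\Omega$, we have $b_0=4$, and $q_0$ is constant on $[0,1]$.

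Fix $0<z<1/2$, and let $Q_n$ be the minimizer at $z$ for Lebesgue measure on $[0,1]$, so that $|Q_n|\le C^n$ on $[0,4]$. With $n_k=\lfloor n2^{-k-2}\rfloor$, the polynomial
\[
Q_n(y)\prod_k\Big(1-\frac{(y-z)^2}{(t_k^2-z)^2}\Big)^{n_k}
\]
has degree at most $3n/2$, equals $1$ at $z$, and is bounded by $|Q_n|$ on $[0,1]$. The $k$-th small disc contributes at most $C^n\varepsilon_k^{2n_k+2}\le C^ne^{-Bn/4}\varepsilon_k$ to its squared norm, with $C$ independent of $B$. For large $B$ the sum of these terms is exponentially small. The classical asymptotics for Lebesgue measure on $[0,1]$ then give
\[
\limsup_{n\to\infty}n\Lambda_n^{\nu_0}(z)\le\tfrac32\,\pi q_0(z)\sqrt{z(1-z)}<\pi q_0(z)\sqrt{z(4-z)} .
\]
Thus \eqref{source} fails, whereas Theorem~\ref{main} applies to this measure for all $s<2m$.

\section{Estimation from a sample}\label{samples}

Let $\y_1,\dots,\y_N$ be independent with law $\mu$. Let $\widehat F_{n,m}(\x)$ be the quantity \eqref{F} computed from
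\[
\nu_N:=\frac1N\sum_{l=1}^N\delta_{\|\y_l-\x\|^2},
\]
with the value $0$ if $n<m$ or if $\M_n(\nu_N)$ is singular. Its first factor is, up to a constant, the anomaly score used in \cite{GHLT}.

\begin{thm}\label{sample}
Let $0<s<2m$ and $\mu\in\mathcal M(\x,s,L)$. There are constants $n_0,c,C$ such that, if $n\ge n_0$, $t\ge1$ and $\sigma:=t\sqrt{n^d/N}\le c$, then
\[
|\widehat F_{n,m}(\x)-f(\x)|\le C\big(n^{-s}+\sigma\big)
\]
with probability at least $1-Ce^{-ct^2}-Cne^{-cN/n^d}$. For $n=\lceil N^{1/(2s+d)}\rceil$,
\begin{equation}\label{risk}
\sup_{\mu\in\mathcal M(\x,s,L)}\mathbb E\,\big|\min\{\widehat F_{n,m}(\x),L\}-f(\x)\big|^2\le CN^{-2s/(2s+d)} .
\end{equation}
\end{thm}

\begin{proof}
\emph{A good event.} By \eqref{q}, there is a constant $r_0\le1/(2L)$ such that $\tilde\nu_\x$ has density $\asymp u^{d-1}$ on $(0,2r_0]$. For $1\le k\le\lceil r_0n\rceil$, the cell $((k-1)/n,k/n]$ has $\tilde\nu_\x$-mass at most $p_k:=Ck^{d-1}n^{-d}$. Let $\Delta_k$ be the supremum of $|(\tilde\nu_N-\tilde\nu_\x)(I)|$ over the subintervals $I$ of this cell.

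Let $0<v\le1$. By Bernstein's inequality, the number $N_k$ of points in the cell is within $vNp_k$ of its mean, except with probability $2e^{-v^2Np_k/3}$. Condition on $N_k\le2Np_k$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas} bounds by $2e^{-2N_k\varepsilon^2}$ the probability that the empirical distribution function of these points deviates by more than $\varepsilon$ in supremum norm. Taking $\varepsilon=vNp_k/N_k$ when $N_k>0$, we obtain
\[
\mathbb P(\Delta_k>3vp_k)\le4e^{-v^2Np_k/3}.
\]
Take $v=\min\{v_0,\sigma k^s\}$, where the small constant $v_0$ is fixed below, and sum over $k$. With the probability stated in the theorem,
\begin{equation}\label{good}
\Delta_k\le C\min\{v_0,\sigma k^s\}\,k^{d-1}n^{-d},\qquad1\le k\le\lceil r_0n\rceil .
\end{equation}
We work on this event. Almost surely, no sample point equals $\x$.

\emph{The scale of $z_1$.} Put $V=r_0n/4$. Let $Q$ be a real polynomial of degree at most $n$ with $\max_{[-V,V]}|Q(r^2/n^2)|=1$. The Bernstein--Walsh inequality gives $|Q(r^2/n^2)|\le25^n=e^{BV}$ on the disc $|r|\le2V$, where $B$ is a constant. Let $\kappa$ be given by Lemma~\ref{sampling}. If $v_0$ is small, \eqref{good} shows that every interval of length $\kappa/(2n)$ in $[0,r_0/2]$ has $\tilde\nu_N$-mass at least $cn^{-d}$.

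Apply Lemma~\ref{sampling} at a point where the maximum is attained, taking for $\varrho$ the symmetrized measure $Cn^d\tilde\nu_N$, dilated by $n$. For large $n$ we get $\int Q^2d\nu_N\ge cn^{-d}$. Since $|Q(0)|\le1$, it follows that $\M_n(\nu_N)$ is nonsingular and $\Lambda_n^{\nu_N}(0)\ge cn^{-d}$. If $z_1\le n^{-2}$, then \eqref{markov} and \eqref{good} give $cn^{-d}\le Cz_1^\beta+Cv_0n^{-d}$. So $z_1\ge c_1n^{-2}$ in all cases, where $c_1$ does not depend on $v_0$ once $v_0$ is small.

For $\sqrt{c_1/2}/n\le\rho\le r_0$, summing \eqref{good} shows that $|(\tilde\nu_N-\tilde\nu_\x)(I)|\le Cv_0\rho^d$ for all intervals $I\subset[0,\rho]$. We fix $v_0$ so small that $\nu_N$ satisfies \eqref{weak} for $y\ge c_1n^{-2}$. As in the proof of Theorem~\ref{main}, the rescaled measure $\nu_N^\sharp$ then satisfies \eqref{A}, and $z_1\le Cn^{-2}$. Thus $z_1\asymp n^{-2}$.

\emph{The error bound.} An interval $[u-1,u]$ in the rescaled variable meets a bounded number of cells, all with $k\le Cu$. By \eqref{q} and \eqref{good}, the measure $e=\nu_N^\sharp-y^{\beta-1}w_\x(z_1y)\,dy$ satisfies
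\[
|\tilde e(I)|\le C(n^{-s}+\sigma)\,u^{d-1+s},\qquad I\subset[u-1,u],\quad1\le u\le r_0/\sqrt{z_1}.
\]
Define $U$ by $U^{-s}=C'(n^{-s}+\sigma)$, with $C'$ a large constant. Then $U\sqrt{z_1}$ is small, and $U$ is large by the assumptions on $n$ and $\sigma$. Proposition~\ref{stability} gives the first assertion.

For $n=\lceil N^{1/(2s+d)}\rceil$, integrate this tail bound over $1\le t\le c\sqrt{N/n^d}$. The remaining event has probability at most $Cn\exp(-cN^{2s/(2s+d)})$, and on it the truncated error is at most $L$. This proves \eqref{risk}.
\end{proof}

For $L$ large in terms of $d$ and $s$, the bound \eqref{risk} matches the classical minimax lower bound for estimating an $s$-H\"older density at a point \cite{Stone}.

\begin{rem}
Both theorems use $\mu$ only through \eqref{q} and the bound on the support. Suppose that, near $\x$, $\mu$ has a positive $s$-H\"older density with respect to the volume measure of a $C^\infty$ submanifold of dimension $d'$. The Morse lemma provides coordinates $v\in\R^{d'}$ in which $\|\y-\x\|^2=\|v\|^2$, with a smooth Jacobian equal to $1$ at $v=0$. So \eqref{q} holds with $\beta=d'/2$. The two theorems then hold with $d'$ in place of $d$, in \eqref{F} and in the rates, with constants that also depend on the submanifold.
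\end{rem}

\section{Conclusion}\label{conclusion}

The Hankel matrix that defines the UCF score determines the density at the query point as accurately, in order of magnitude, as the full multivariate moment matrix does. A few zeros of the extremal polynomial supply the normalization, with no knowledge of the support. The resulting formula is rate-optimal for every H\"older exponent, both from moments and from samples.

Our constants depend on the dimension and are not explicit, and we report no numerical experiments. The accuracy at the small degrees used in anomaly detection therefore remains to be assessed. We also leave open the borderline case $s=2m$, a data-driven choice of $n$, and a proof of the exponential convergence observed in \cite{Rei}, which would require $m$ to grow with $n$.

\end{document}
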